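# Model Selection and Model Averaging in Nonparametric Instrumental Variables Models without the Order Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Series two-stage least squares (2SLS) is normally computed with at least as many instruments, $K$, as regressors, $J$. This paper shows that this order condition can make optimal model selection impossible, and that reversing it removes the obstacle. For each $\gamma<1/2$ we construct a smooth, identified, mildly ill-posed design in which every estimator loses a factor $n^\gamma$ to the best 2SLS fit, for some fixed structural function and along a subsequence. We then study minimum-norm 2SLS with $J$ much larger than $K$. We assume sub-Gaussian errors, boundedness conditions, and regressors that approximate well either the structural function or the regression of the instruments on the endogenous variables. With high probability, a Mallows-type criterion then selects a fit whose loss is at most $1+4/\log n$ times that of any such candidate, plus $O(\log^3 n/J)$. No completeness, link, source, stability or instrument-strength condition is imposed, and the order $1/J$ cannot be improved. When the remainder is negligible, selection is asymptotically optimal. With common regressors and nested instruments, so is averaging over the whole weight simplex.

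**Keywords:** Ill-posed inverse problem, Mallows criterion, Model averaging, Oracle inequality, Underidentification, Weak instruments

**JEL Classification:** C14, C26, C52.

## 1 Introduction

A researcher who estimates a structural function by series methods must decide how many regressors and instruments to use. In ordinary regression, Mallows' criterion settles this question while asking very little of the design. The selected fit is asymptotically as good as the best candidate (Li, 1987), and the same holds for averages of fits (Hansen, 2007). This paper asks whether such a guarantee is available in the nonparametric instrumental variables (IV) model

$$y_i=g(x_i)+e_i,\qquad \mathrm E(e_i|z_i)=0. \tag{1.1}$$

Liu and Tao (2016) raised this question for series 2SLS with $J$ regressors and $K\ge J$ instruments. They proposed to penalize the sum of squared structural residuals. However, the mean squared residual of a function $h$ contains the term $2\mathrm E[e\,(g-h)(x)]$, which depends on $h$ and does not vanish under endogeneity. Their proof bounds this term as though the approximation error were fixed given the instruments.

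Our first result shows that changing the criterion does not suffice. In some smooth, identified, mildly ill-posed designs, no estimator of any kind comes within a factor $n^\gamma$ of the best candidate with $J\le K$. The exponent $\gamma$ can be arbitrarily close to $1/2$ (Theorem 1). The reason is that the loss of $h$ involves $\mathrm E[h(x)g(x)]$, about which the data may say almost nothing.

There is one class of functions for which this quantity is easy to estimate. If $h(x)=\mathrm E[v(z)|x]$, then $\mathrm E[h(x)g(x)]=\mathrm E[v(z)y]$. The 2SLS formula produces fits of approximately this form when the order condition is reversed, so that $J\gg K$, and a generalized inverse is used. The roles of the two parameters are then exchanged: $K$ regularizes and $J$ smooths.

Our main results concern these underidentified fits. We assume sub-Gaussian errors, boundedness conditions, and an approximation condition on either $g$ or the functions $\mathrm E[v(z)|x]$. The errors may be heteroskedastic, the instruments may be arbitrarily weak, and $g$ need not be identified.

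- A Mallows-type criterion satisfies an oracle inequality with leading constant $1+4/\log n$ and remainder $O(\log^3n/J)$ (Theorem 2). The order $1/J$ cannot be improved (Proposition 2).
- When the remainder is negligible, the selected fit is asymptotically optimal. We give conditions for this that cover both mildly and severely ill-posed designs (Corollary 1 and Proposition 1).
- With common regressors and nested instruments, the same condition makes a quadratic program for the weights asymptotically optimal over the whole simplex (Theorem 4).

Weak instruments cause no difficulty because the many-instrument bias of Bekker (1994) reappears with regressors and instruments exchanged. It adds a ridge of size $J/n$ to the matrix that is inverted. When $J\gg K$, that matrix concentrates in relative terms however small its population counterpart is.

Earlier work on tuning nonparametric IV estimators obtains rates, or oracle inequalities up to constant or logarithmic factors. Loubes and Marteau (2009) assume known singular functions. Johannes and Schwarz (2010), Horowitz (2014), Breunig and Johannes (2016), and Chen, Christensen, and Kankanala (2025) impose conditions linking the sieve to the operator. Tan and Syrgkanis (2026) adapt to a source condition through a discrepancy principle. Sueishi (2012) obtains asymptotic optimality for a loss projected on the instruments. We know of no earlier result with leading constant one, for the unprojected loss, that is uniform over unknown operators.

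Sharp inequalities for inverse problems with a known operator are due to Cavalier, Golubev, Picard, and Tsybakov (2002). Cavalier and Golubev (2006) explain why unbiased risk estimation needs an additional penalty there. For averaging without endogeneity, see Wan, Zhang, and Zou (2010), Liu and Okui (2013), and Peng (2026). Our averaging criterion borrows the $Q$-aggregation device of Dai, Rigollet, and Zhang (2012).

The candidate estimator itself is not new. For a known operator it is the dual least-squares method (Natterer, 1977; Engl, Hanke, and Neubauer, 1996, Section 3.3), whose stability contrasts with the failure of least-squares projection found by Seidman (1980). It is also the linear-sieve case of the least-norm estimator of Bennett et al. (2023), who derive convergence rates under a source condition. Ailer, Hartford, and Kilbertus (2023) study it in linear models of fixed dimension. The identity for $\mathrm E[v(z)y]$ is central to Severini and Tripathi (2012). Our contributions are the estimation of the loss of this estimator, the resulting theory of selection and averaging, and the impossibility theorem.

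Section 2 defines the estimators. Section 3 treats selection, Section 4 treats averaging, and Section 5 concludes. Proofs are in the Appendix.

**Notation:** For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ under the population distribution. Their sample versions are $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$, and $\mathrm E_n$ is the sample mean. A function is identified with its vector of sample values when convenient. We write $|\cdot|$ for the Euclidean norm, $\|A\|$ and $\|A\|_F$ for the spectral and Frobenius norms, and $A^-$ for the Moore–Penrose inverse. Throughout, $\ell=\log n$.

## 2 Nonparametric IV Model and Underidentified Sieve Approximation

Let $Th(z)=\mathrm E[h(x)|z]$, with adjoint $T^*v(x)=\mathrm E[v(z)|x]$. Model $m=1,\dots,M$ consists of a $J_m$-dimensional space $\mathcal S_m$ of functions of $x$ and a $K_m$-dimensional space $\mathcal I_m$ of functions of $z$. The spaces are nonrandom but may depend on $n$. Let $\mathcal X_m$ and $\mathcal Z_m$ be the data matrices of any bases of these spaces. Let $P_m$ be the projection matrix on the columns of $\mathcal X_m$, the *regressors*.

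For $J_m\ge K_m$, the estimator is

$$\hat g_m=D_my,\qquad D_m=P_m\mathcal Z_m(\mathcal Z_m'P_m\mathcal Z_m)^-\mathcal Z_m'. \tag{2.1}$$

Suppose $\mathcal X_m'\mathcal Z_m$ has rank $K_m$. Then $\hat g_m$ minimizes $\|h\|_n$ among the $h\in\mathcal S_m$ that satisfy $\mathcal Z_m'(y-h)=0$. It also equals the usual 2SLS fit, computed with sample-orthonormal regressors and a Moore–Penrose inverse. For $J_m=K_m$ it is the ordinary IV fit.

We call the regression of the instruments on the regressors the *reverse first stage*. Let $\Pi_m$ be the population projection on $\mathcal S_m$, so that $\Pi_mv=\Pi_mT^*v$. Define

$$r_m=g-\Pi_mg,\qquad \mathcal U_m=\{v-\Pi_mv:v\in\mathcal I_m\},\qquad \alpha_m=J_m/n .$$

Here $r_m$ is the approximation error and $\mathcal U_m$ is the space of reverse first-stage errors. Let $p_m(x)$ and $q_m(z)$ be population-orthonormal bases of $\mathcal S_m$ and $\mathcal I_m$. They are used only in the analysis.

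For a function $f$ of $(x,z)$, define the norm

$$[f]_m^2=\|\Pi_mf\|^2+\frac1n\mathrm E\big[|p_m|^2(f-\Pi_mf)^2\big]. \tag{2.2}$$

The second term is the ridge mentioned in the introduction. Let $G_m$ be the Gram matrix of $q_m$ in this norm, and let $\rho_m^2$ be its smallest eigenvalue. The bias, variance and approximate risk are

$$B_m=\|r_m\|^2+\min_{v\in\mathcal I_m}[v-\Pi_mg]_m^2,\qquad V_m=\frac1n tr\big(G_m^{-1}\mathrm E[e^2q_mq_m']\big),\qquad R_m=B_m+V_m. \tag{2.3}$$

## 3 Model Selection

### 3.1 Loss Function and the Order Condition

As in Liu and Tao (2016), the loss is $L_n(m)=\|\hat g_m-g\|_n^2$. Given one ordered basis for both variables, let $L_n(J,J)$ be the loss of the IV fit that uses its first $J$ terms. Let $\tau_J$ be the sieve measure of ill-posedness, the supremum of $\|h\|/\|Th\|$ over their span.

**Theorem 1.** *Fix $\gamma<1/2$ and an integer $s\ge1$. There exist $a>0$, an orthonormal wavelet basis, and a family of distributions satisfying (1.1) with the following properties.*

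*(i) All members share one $C^s$ density of $(x,z)$ on $[0,1]^2$, with values in $[1/2,3/2]$. The operator $T$ is injective, it maps the span of the first $J$ basis functions onto itself, and $\tau_J\asymp J^a$.*

*(ii) The functions $g$ are bounded in $C^s$, the errors are bounded, and $\mathrm E(e^2|z)=1/2$.*

*(iii) For every sequence of estimators $\tilde g_n$ based on i.i.d. data, some member of the family, not depending on $n$, satisfies*

$$\limsup_{n\to\infty}\ \mathrm P\Big(\|\tilde g_n-g\|_n^2\ \ge\ n^\gamma\min_{J:\,J^{2a+2}\le n}\big\{L_n(J,J)+J\tau_J^2/n\big\}\Big)\ge\frac12 .$$

The estimator may use knowledge of the design. Adding candidates with $K>J$ only lowers the minimum. Hence no rule for choosing or averaging 2SLS fits with $J\le K$ is asymptotically optimal over all smooth, identified, mildly ill-posed designs. An oracle inequality fails even with a remainder as large as the variance bound $J\tau_J^2/n$.

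The example violates the stability conditions of the adaptive estimation literature. We do not claim that it meets every auxiliary condition of Liu and Tao (2016), such as their constant first-stage covariance.

### 3.2 Selection Criterion

Now let every candidate have $J_m\gg K_m$. We treat two kinds of candidate list.

**Case A (arbitrary models).** Set $\omega_m=\hat\omega_m=1/J_m$.

**Case B (nested instruments).** All models share one regressor space, and $\mathcal I_1\subset\dots\subset\mathcal I_M$. Set $\omega_m=1/(n\rho_m^2)$ and $\hat\omega_m=1/(n\hat\rho_m^2)$. Here $\hat\rho_m=\min_{v\in\mathcal I_m}\|P_mv\|_n/\|v\|_n$ is the smallest sample canonical correlation.

With residuals $\hat e_m=y-\hat g_m$, the criterion is

$$C_n(m)=-\|\hat g_m\|_n^2+2\hat V_m+\ell^3\hat\omega_m,\qquad \hat V_m=\frac1n\sum_{i=1}^n\hat e_{mi}^2\,(D_m'D_m)_{ii}. \tag{3.1}$$

Let $\hat m$ minimize $C_n(m)$. Each model supplies its own residuals, so no pilot estimator is needed. If $x=z$ and $\mathcal I_m\subset\mathcal S_m$, the first two terms form a heteroskedasticity-robust Mallows criterion, up to a constant.

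### 3.3 Asymptotic Optimality

Fix a constant $\Lambda\ge1$ and a sequence $\delta=\delta_n=o(1/\log n)$. The following conditions are imposed for all $m$, and pointwise bounds hold almost surely. The distribution may depend on $n$.

**Assumption 1.** *(i) The data are i.i.d. and satisfy (1.1). (ii) $\mathrm E[\exp(e^2/\Lambda)|z]\le2$ and $\mathrm E(e^2|z)\ge1/\Lambda$. (iii) $\|g\|\le\Lambda$ and $|r_m(x)|\le\Lambda$.*

**Assumption 2.** *$J_m/\Lambda\le|p_m(x)|^2\le\Lambda J_m$ and $|q_m(z)|^2\le\Lambda K_m$.*

**Assumption 3.** *For some $\kappa_m\ge1$, every $\nu\in\mathcal U_m$ satisfies $\mathrm E(\nu^2|x)\le\kappa_m\|\nu\|^2$ and $\nu^2\le\kappa_mK_m\|\nu\|^2$.*

**Assumption 4.** *$M\le n^\Lambda$, $\ \kappa_mK_m\ell^2/J_m\le\delta^2$, and $J_m\ell/n\le\delta^2$.*

**Assumption 5.** *Every $\nu\in\mathcal U_m$ satisfies $|\langle\nu,r_m\rangle|\le\Lambda\|\nu\|\big(\delta\sqrt{\alpha_m}\,\|r_m\|+\sqrt{\ell/n}\big)$.*

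Assumption 2 holds for splines with quasi-uniform knots when the marginal densities are bounded above and below on a cube. In that setting $\Pi_m$ is also bounded in the supremum norm (Huang, 2003), so Assumption 1(iii) holds for bounded $g$.

Assumption 3 is a boundedness condition. Take such splines, and suppose that the maximal correlation of $x$ and $z$ is bounded away from one. For centered $v$, this gives $\|v-\Pi_mv\|\asymp\|v\|$, so $\kappa_m=O(K_m)$. If the joint density is also bounded, then $|T^*v|\le C\|v\|$ and $\mathrm E(v^2|x)\le C\|v\|^2$, so $\kappa_m=O(1)$. Assumption 4 then says that $K_m\ll J_m\ll n$, with logarithmic margins.

Assumption 5 holds under either of the conditions

$$\|r_m\|\le\Lambda\sqrt{\ell/n}, \tag{3.2}$$

$$\|\mathrm E(\nu|x)\|\le\Lambda\delta\sqrt{\alpha_m}\,\|\nu\|\quad\text{for all }\nu\in\mathcal U_m. \tag{3.3}$$

Condition (3.2) involves only the smoothness of $g$. Condition (3.3) does not involve $g$ and says that the reverse first stage is undersmoothed.

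None of the assumptions bounds the strength of the instruments from below. They allow $x$ and $z$ to be independent.

**Theorem 2.** *Suppose Assumptions 1–5 hold, in Case A or Case B. There are $C$, depending only on $\Lambda$, and $n_0$, depending only on $\Lambda$ and $(\delta_n)$, with the following property. For $n\ge n_0$, with probability at least $1-1/n$, we have $\hat\omega_m\le C/J_m$ and*

$$\big|\sqrt{L_n(m)}-\sqrt{R_m}\big|\le C\big(\delta\sqrt{R_m}+\sqrt{\ell\omega_m}\big)\quad\text{for all }m, \tag{3.4}$$

$$L_n(\hat m)\le\min_m\Big\{\Big(1+\frac4\ell\Big)L_n(m)+4\ell^3\hat\omega_m\Big\}. \tag{3.5}$$

In Case A the criterion chooses $J$ and $K$ simultaneously, possibly across different bases. Nothing about $T$ enters the remainder. In Case B the remainder is of no larger order, and it is smaller when the instruments are strong.

The counterpart of Li's condition that the smallest risk be much larger than $1/n$ is the following.

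**Assumption 6.** *$\max_m\ell^3\omega_m/R_m\to0$.*

**Corollary 1.** *Suppose Assumptions 1–6 hold, in Case A or Case B. Then $L_n(\hat m)/\min_mL_n(m)\xrightarrow{p}1$.*

**Proposition 1.** *Suppose Assumptions 1–5 hold and each $\mathcal S_m$ contains the constants. Suppose also that $\mathrm{Var}(g)\ge1/\Lambda$ and that $\mathrm{Var}(T^*v)\le(1-1/\Lambda)\mathrm{Var}(v)$ for all $v\in L^2(z)$. Then $R_m\ge J_m/(Cn)$, and each of the following implies Assumption 6.*

*(i) $\min_mJ_m\ge\sqrt n\,\ell^2$.*

*(ii) $\min_mJ_m\ge n^c$ and $\min_mR_m\ge n^{-c'}$ for constants $0<c'<c$.*

*(iii) Case B and (3.3) hold, and $J_m\ge n^c$ for some $c>0$. For some $a>0$, the $k$th singular value of $T$ is at most $\Lambda k^{-a}$, and $\|T^*v\|\ge K_m^{-a}\|v\|/\Lambda$ on $\mathcal I_m$.*

Part (i) places no restriction on the degree of ill-posedness. It applies, for example, to the distributions of Theorem 1. Its price is that the loss is at least of order $J_m/n$. Part (ii) covers the logarithmic risks typical of severely ill-posed problems. Part (iii) covers regular mildly ill-posed problems and permits smaller $J_m$.

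Some condition like Assumption 6 is needed, because the remainder is sharp up to its logarithmic factor.

**Proposition 2.** *There is $c>0$ with the following property. Let $n$ be large and let $J$ be an even integer with $\ell^6\le J\le n/\ell^5$. There are two nested models with $J$ regressors, and two distributions satisfying Assumptions 1–5 with an absolute constant $\Lambda$, such that every estimator $\tilde g$ satisfies*

$$\|\tilde g-g\|_n^2\ge20\min_mL_n(m)+\frac1{20J}$$

*with probability at least $c$ under one of the two distributions.*

### 3.4 Implementation

One may use all dyadic pairs $(J,K)$ allowed by Assumption 4 with $J$ above a floor. The floor secures Assumption 5 and requires a prior lower bound on one smoothness index. If $\|r_m\|=O(J_m^{-s})$ with $s>1/2$, then $J_m\ge n^{1/(2s)}$ gives (3.2). Alternatively, suppose $\|(I-\Pi_m)T^*\|=O(J_m^{-b})$, the constants are regressors, and the maximal correlation is bounded away from one. Then $J_m\ge(n/\delta^2)^{1/(2b+1)}$ gives (3.3).

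An oracle inequality is useful only if the candidates are good. The next result addresses this.

**Corollary 2.** *Under the conditions of Theorem 2, with probability at least $1-1/n$,*

$$L_n(\hat m)\le C\min_m\Big\{\min_{v\in\mathcal I_m}\Big(\|g-T^*v\|^2+\frac{J_m}n\|v\|^2\Big)+\frac{K_m+\ell^3}{J_m}\Big\}.$$

*This has two consequences for a fixed distribution.*

*(i) If $T$ is injective and the list contains instrument spaces that increase to a dense subspace of $L^2(z)$, then $L_n(\hat m)\xrightarrow{p}0$.*

*(ii) Suppose $g=(T^*T)^{\beta/2}h$ with $h\in L^2(x)$ and $0<\beta\le1$. Suppose $\|T^*v\|\le CK_m^{-a}\|v\|$ for all $v$ orthogonal to $\mathcal I_m$, where $a>0$, and put $s=a\beta$. If the list contains a model with $K_m\asymp n^{1/(2s+2a+1)}$ and $J_m\asymp K_m^{2s+1}$, then $L_n(\hat m)=O_p(n^{-2s/(2s+2a+1)})$.*

The rate in (ii) is the usual minimax rate of mildly ill-posed problems (Hall and Horowitz, 2005; Chen and Reiss, 2011). It is obtained without a logarithmic loss and without a lower bound on the singular values.

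## 4 Model Averaging

Let $\mathcal H_n=\{w\in[0,1]^M:\sum_mw_m=1\}$. Define $\hat g(w)=\sum_mw_m\hat g_m$ and $L_n(w)=\|\hat g(w)-g\|_n^2$. We have the identity

$$L_n(w)=\sum_mw_mL_n(m)-\sum_mw_m\|\hat g_m-\hat g(w)\|_n^2, \tag{4.1}$$

whose last term is observed. This suggests the criterion

$$C_n(w)=\sum_mw_mC_n(m)-\Big(1-\frac1\ell\Big)\sum_mw_m\|\hat g_m-\hat g(w)\|_n^2. \tag{4.2}$$

The factor $1-1/\ell$ discourages small weights on very noisy models. The criterion is a convex quadratic function of $w$. Let $\hat w$ minimize it over $\mathcal H_n$.

**Theorem 3.** *Under the conditions of Theorem 2, with probability at least $1-1/n$,*

$$L_n(\hat w)\le L_n(w)+4\sum_mw_m\Big\{\frac{L_n(m)}\ell+\ell^3\hat\omega_m\Big\}\qquad\text{for all }w\in\mathcal H_n.$$

Taking $w$ to be a vertex shows that $\hat w$ inherits (3.5) and Corollary 2. With nested instruments, it also matches the best average.

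**Theorem 4.** *Suppose Assumptions 1–6 hold in Case B. Then*

$$\frac{L_n(\hat w)}{\inf_{w\in\mathcal H_n}L_n(w)}\xrightarrow{p}1 .$$

The infimum is over the whole simplex, rather than the discrete grids of Hansen (2007) and Liu and Tao (2016). Averaging requires no assumption beyond those used for selection in Case B.

## 5 Conclusion

Under the order condition, the best series 2SLS fit can be out of reach of every estimator. With the order condition reversed, and under Assumptions 1–5, the loss can be estimated up to a common constant whatever the strength of the instruments. When Assumption 6 also holds, the optimality theorems of Li and Hansen have counterparts under endogeneity.

The results have limitations. The oracle ranges over underidentified fits. We do not claim that it always beats the oracle over fits with $J\le K$, and Theorem 1 shows that no estimator can. The term $J/n$ limits the attainable rate when $g$ is very smooth and the reverse first stage is rough. The logarithmic factors have not been optimized, and we report no simulations. Inference after selection or averaging is not addressed.

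## Appendix

Appendix A proves the main results, using two lemmas from Appendix B. Constants $C$ and $c$ may change from line to line, and $n$ is large.

## A Proofs of main results

**Proof of Theorem 1.**

*The design.* Choose an integer $c\ge1$ with $2c/(4c+8s+11)>\gamma$, and keep it fixed in this proof. Put $a=c+2s+3$. Let $\psi_1=1,\psi_2,\dots$ be periodized Daubechies wavelets of class $C^s$ in their natural order. Then $\psi_k$ has support of length $O(1/k)$, its $d$th derivative is $O(k^{d+1/2})$ for $d\le s$, and $\sum_{k\le J}\psi_k^2\le CJ$.

Fix disjoint intervals $I_1,I_2,\dots$ in $[0,1]$. Choose indices $2<j_i<k_i$ such that $\psi_{j_i}$ and $\psi_{k_i}$ are supported in $I_i$, and

$$j_i^2\le k_i\le4j_i^2,\qquad j_{i+1}\ge n_i:=j_i^{\,2a+2c+4s+5}.$$

For a small constant $\epsilon_0>0$, define

$$T\psi_1=\psi_1,\qquad T\psi_{k_i}=\epsilon_0j_i^c\big(j_i^{-a}\psi_{j_i}+k_i^{-a}\psi_{k_i}\big),\qquad T\psi_k=\epsilon_0k^{-a}\psi_k\ \text{ otherwise}.$$

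Let $f(x,z)=\sum_k\psi_k(x)T\psi_k(z)$. The $C^s$ norms of the nonconstant terms are $O(\epsilon_0k^{s+1-a})$ for ordinary $k$ and $O(\epsilon_0/j_i)$ for $k=k_i$. These bounds are summable. For small $\epsilon_0$, therefore, $f$ is a $C^s$ density with values in $[1/2,3/2]$, uniform marginals, and conditional expectation operator $T$.

The matrix of $T$ is triangular, and it splits into invertible blocks of size at most two. Since $T^{-1}\psi_{k_i}=\epsilon_0^{-1}k_i^a(j_i^{-c}\psi_{k_i}-\psi_{j_i})$, we have $\tau_J\asymp J^a$. This proves (i).

*The family.* Put $d_i=\epsilon_0j_i^{-2s-2}$ and

$$g_i^+=d_i\psi_{j_i},\qquad g_i^-=d_ij_i^{-c}\psi_{k_i},\qquad h_i=g_i^+-g_i^- .$$

Then $Th_i=-\epsilon_0d_ik_i^{-a}\psi_{k_i}$. For a sequence of signs $\theta$, let

$$g_\theta=\sum_ig_i^{\theta_i}=\bar g+\frac12\sum_i\theta_ih_i,\qquad \mu_\theta=\frac12\sum_i\theta_iTh_i,$$

where $\bar g=\sum_i(g_i^++g_i^-)/2$. The $C^s$ norm of $g_i^\pm$ is $O(\epsilon_0/j_i)$, so the $g_\theta$ are bounded in $C^s$.

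Let $y=\bar g(x)+\varepsilon$. Given $(x,z)$, the variable $\varepsilon$ takes values in $\{-1,0,1\}$, with mean $\mu_\theta(z)$ and second moment

$$\frac12-\frac14\sum_iT(h_i^2)(z)+2\mu_\theta(z)^2 .$$

For small $\epsilon_0$, all three probabilities exceed $1/8$. The error is $e=\varepsilon-\frac12\sum_i\theta_ih_i(x)$, so $\mathrm E(e|z)=0$. Because the $h_i$ have disjoint supports, $\mathrm E(e^2|z)=1/2$. This proves (ii).

*The oracle.* Let $n=n_i$, and take $J=j_i$ if $\theta_i=+$ and $J=j_i-1$ otherwise. Then $J^{2a+2}=o(n)$. Let $r$ be the approximation error of $g_\theta$ by the first $J$ terms. By construction, $\|r\|\le Cj_i^{-c}d_i$ and $Tr$ is orthogonal to $\psi^J=(\psi_1,\dots,\psi_J)'$.

The IV coefficient error is $\hat\Gamma^{-1}\mathrm E_n[\psi^J(z)(e+r)]$, where $\hat\Gamma=\mathrm E_n[\psi^J(z)\psi^J(x)']$. The vector $\mathrm E_n[\psi^J(z)(e+r)]$ has mean zero and expected squared length $O(J/n)$. Both $\hat\Gamma$ and the sample Gram matrix of the regressors have expected squared Frobenius error $O(J^2/n)=o(\tau_J^{-2})$. Hence, uniformly in $\theta$,

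$$L_n(J,J)+J\tau_J^2/n=O_p\big(j_i^{2a+1}/n+j_i^{-2c}d_i^2\big)=O_p(j_i^{-2c}d_i^2). \tag{A.1}$$

*The lower bound.* Changing $\theta_i$ changes each conditional probability of $\varepsilon$ by at most $C|Th_i(z)|$. Moreover $n\|Th_i\|^2\le Cj_i^{1+2c-2a}\to0$. The chi-square divergence, and hence the total variation distance, between the two sample distributions therefore tends to zero uniformly in $\theta$.

Since $\|h_i\|^2\ge d_i^2$ and $h_i^2\le Cj_id_i^2$, Chebyshev's inequality gives $\|h_i\|_n^2\ge d_i^2/2$ with probability tending to one. On that event, any estimator has loss at least $d_i^2/8$ for one of the two values of $\theta_i$. Averaging over independent uniform signs,

$$\int\mathrm P_\theta\big(\|\tilde g_{n_i}-g_\theta\|_{n_i}^2\ge d_i^2/8\big)\,d\theta\ge\frac12-o(1).$$

By the reverse Fatou lemma, the upper limit of the integrand is at least $1/2$ for some $\theta$. Finally, $j_i^{2c}=n_i^{2c/(4c+8s+11)}$, so (A.1) gives (iii). ∎

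**Proof of Theorem 2.** Work on the event of Lemma 1, and use the notation of Lemma 2. Part (i) of that lemma gives (3.4) and the bound on $\hat\omega_m$. By (B.3),

$$C_n(m)-\ell^3\hat\omega_m=L_n(m)-\|g\|_n^2+\mathrm{err}_m,\qquad \mathrm{err}_m=2(\hat V_m-\hat N_m)-2t_m .$$

Lemma 2 gives $|\hat V_m-\hat N_m|\le C\Delta_m\bar R_m^{1/2}$. Together with part (ii) of the lemma, this yields

$$|\mathrm{err}_m-\mathrm{err}_{m'}|\le C(\Delta_m+\Delta_{m'})(\bar R_m^{1/2}+\bar R_{m'}^{1/2}).$$

Write $L=L_n(m)+L_n(m')$ and $\omega=\omega_m+\omega_{m'}$. By (3.4), $\bar R_m\le C\{L_n(m)+\ell\omega_m\}$. Therefore

$$|\mathrm{err}_m-\mathrm{err}_{m'}|\le C\big(\delta L+\sqrt{\ell\omega L}+\ell\omega\big)\le\frac L\ell+\ell^3(\hat\omega_m+\hat\omega_{m'}).$$

The last step uses $\delta\ell\to0$ and $C\sqrt{\ell\omega L}\le L/(2\ell)+C^2\ell^2\omega/2$. It follows that for all $m$ and $m'$,

$$C_n(m')-C_n(m)\ge\Big(1-\frac1\ell\Big)L_n(m')-\Big(1+\frac1\ell\Big)L_n(m)-2\ell^3\hat\omega_m. \tag{A.2}$$

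Taking $m'=\hat m$ proves (3.5), since $\ell\ge2$. ∎

**Proof of Corollary 1.** By (3.4) and Assumption 6, $L_n(m)/R_m\to1$ and $\ell^3\hat\omega_m/L_n(m)\to0$ uniformly in $m$ on the event of Lemma 1. Apply (3.5). ∎

**Proof of Proposition 1.** Let $v_m$ attain the minimum in (2.3), and let $\nu_m=v_m-\Pi_mv_m$. By (B.1), $B_m\ge\|g-\Pi_mv_m\|^2+\alpha_m\|\nu_m\|^2/\Lambda$. Also

$$\|\nu_m\|^2\ge\|v_m-T^*v_m\|^2\ge\mathrm{Var}(v_m)/\Lambda\ge\mathrm{Var}(\Pi_mv_m)/\Lambda .$$

Hence $\mathrm{Var}(g)\le2\|g-\Pi_mv_m\|^2+2\mathrm{Var}(\Pi_mv_m)\le CB_m/\alpha_m$. This proves the lower bound on $R_m$. Parts (i) and (ii) follow because $\omega_m\le\Lambda/J_m$.

For (iii), let $v\in\mathcal I_m$ and $\nu=v-\Pi_mv$. We have $\|T^*v\|^2=\|\Pi_mv\|^2+\|\mathrm E(\nu|x)\|^2$. Thus (3.3) and (B.1) give $[v]_m^2\asymp\|T^*v\|^2+\alpha_m\|v\|^2$, and so $\rho_m^2\ge c(K_m^{-2a}+\alpha_m)$.

By the min–max principle, at least half of the eigenvalues of $G_m$ are at most $C(K_m^{-2a}+\alpha_m)$. Hence $V_m\ge cK_m\omega_m$, which settles the models with $K_m\ge\ell^4$. For the others, $\omega_m\le C\ell^{8a}/n$, whereas $R_m\ge J_m/(Cn)$ and $J_m$ grows polynomially. ∎

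**Proof of Proposition 2.** Let $\psi$ equal $1$ on $[0,1/2)$ and $-1$ on $[1/2,1]$. Let $(x,z)$ have density $1+t\psi(x)\psi(z)$, where $t=A\sqrt{J/n}$ for a large absolute constant $A$. The regressors are the indicators of $J$ equal cells. The instrument spaces are spanned by $\{1\}$ and $\{1,\psi\}$.

Put $g^0=0$ and $g^1=\psi/\sqrt J$. Under $\mathrm P_k$, let $y=\pm1$ with conditional mean $Tg^k(z)$ given $(x,z)$. Assumptions 1–5 hold with $r_m=0$, bounded $\kappa_m$, and $\delta=\ell^{-3/2}$. Since $Tg^1=A\psi/\sqrt n$, the likelihood ratio of the samples satisfies $\mathrm E_0(d\mathrm P_1/d\mathrm P_0)^2\le e^{A^2}$.

Consider $\mathrm P_1$. The first fit is the sample mean of $y$, so $\|\hat g_1-g^0\|_n^2=O_p(1/n)$. Taking $v=\psi/(t\sqrt J)$ in (2.3) gives $B_2\le1/(A^2J)$. Also $\rho_2^2\ge t^2$, so $V_2\le C/(A^2J)$.

On the event of Lemma 1, Lemma 2 gives $\hat B_2\le2B_2+C\ell/n$. On the same event, $\hat N_2\le2e'A_2e$, where the matrix $A_2$ is defined in Lemma 1 and $\mathrm E_1(e'A_2e)=V_2$. By (B.3) and Markov's inequality, for large $A$ the event

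$$\mathcal E=\big\{\|\hat g_1-g^0\|_n^2\le1/(100J),\ \ \|\hat g_2-g^1\|_n^2\le1/(100J)\big\}$$

has $\mathrm P_1(\mathcal E)\ge1/2$. On $\mathcal E$, the smallest loss is at most $1/(100J)$ under both distributions.

Let $\mathcal E_k=\mathcal E\cap\{\|\tilde g-g^k\|_n^2\ge1/(4J)\}$. Since $\|g^1-g^0\|_n^2=1/J$, we have $\mathcal E=\mathcal E_0\cup\mathcal E_1$. So either $\mathrm P_1(\mathcal E_1)\ge1/4$ or $\mathrm P_1(\mathcal E_0)\ge1/4$. In the second case, the Cauchy–Schwarz inequality gives $\mathrm P_0(\mathcal E_0)\ge e^{-A^2}/16$. On $\mathcal E_k$ the asserted inequality holds for $g=g^k$. ∎

**Proof of Corollary 2.** Fix $v\in\mathcal I_m$ and put $F=\|g-T^*v\|^2+\alpha_m\|v\|^2$. By (B.1), $B_m\le\|r_m\|^2+\Lambda F$. By Assumption 5,

$$\|r_m\|^2=\langle g-T^*v,r_m\rangle+\langle v-\Pi_mv,r_m\rangle\le C\sqrt F\big(\|r_m\|+\sqrt{\ell/J_m}\big).$$

Hence $B_m\le C(F+\ell/J_m)$. Also $V_m\le CK_m/J_m$ by (B.2). The main bound now follows from (3.4) and (3.5).

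For (i), the range of $T^*$ is dense when $T$ is injective. Assumption 4 makes $\alpha_m$ and $(K_m+\ell^3)/J_m$ tend to zero uniformly.

For (ii), put $\alpha=\alpha_m\asymp K_m^{-2a}$ and $v=T(T^*T+\alpha)^{-1}g$. By spectral calculus,

$$\|g-T^*v\|^2+\alpha\|v\|^2=\alpha\langle g,(T^*T+\alpha)^{-1}g\rangle\le\alpha^\beta\|h\|^2 .$$

Replacing $v$ by its projection on $\mathcal I_m$ changes $T^*v$ by at most $C\sqrt\alpha\,\|v\|$. Both $\alpha^\beta$ and $(K_m+\ell^3)/J_m$ are of order $K_m^{-2s}$. ∎

**Proof of Theorem 3.** Multiply (A.2) by $\hat w_{m'}w_m$ and sum over $m$ and $m'$. Using (4.1) and (4.2), we obtain

$$0\ge C_n(\hat w)-C_n(w)\ge\Big(1-\frac1\ell\Big)\{L_n(\hat w)-L_n(w)\}-2\sum_mw_m\Big\{\frac{L_n(m)}\ell+\ell^3\hat\omega_m\Big\}.$$

The result follows since $\ell\ge2$. ∎

**Proof of Theorem 4.** Work on the event of Lemma 1. All $o(1)$ terms below are nonrandom and uniform in $m$ and $w$. By Assumption 6, (3.4) and Lemma 2(ii),

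$$\ell^3/n\le L_n(m)\le C,\qquad \ell^3\hat\omega_m\le o(1)L_n(m),\qquad |t_m-t_{m'}|\le\frac{o(1)}\ell\sqrt{L_n(m)L_n(m')}. \tag{A.3}$$

*Step 1: the loss of an average.* In Case B, the vector $\xi=\xi_m$ does not depend on $m$, the projections $H_m$ are nested, and $D_m=H_mD_M$. Thus $\hat g_m-g=H_mD_M\xi-(I-H_m)g$. It follows that $\hat N_m$ is nondecreasing, $\hat B_m$ is nonincreasing, and for $m'\le m$,

$$\langle\hat g_{m'}-g,\hat g_m-g\rangle_n=\hat N_{m'}+\hat B_m-(t_m-t_{m'}).$$

Regard $m$ and $m'$ as independent draws from $w$, with probability $\mathrm P_w$ and expectation $\mathrm E_w$. Define $\Phi(w)=\mathrm E_w(\hat N_{m\wedge m'}+\hat B_{m\vee m'})$. By (A.3),

$$|L_n(w)-\Phi(w)|\le\frac{o(1)}\ell\big(\mathrm E_w\sqrt{L_n(m)}\big)^2. \tag{A.4}$$

With $\hat N_0=0$, summation by parts gives

$$\Phi(w)=\sum_{k\ge1}(\hat N_k-\hat N_{k-1})\mathrm P_w(m\ge k)^2+\sum_{k\ge2}(\hat B_{k-1}-\hat B_k)\mathrm P_w(m<k)^2+\hat B_M. \tag{A.5}$$

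*Step 2: trimming.* Fix $\theta\in(0,1/2)$. Let $m_-$ be the smallest $k$ with $\mathrm P_w(m\le k)\ge\theta$. Let $m_+$ be the largest $k$ with $\mathrm P_w(m\ge k)\ge\theta$. Then $m_-\le m_+$. Form $w'$ by moving the weight below $m_-$ to $m_-$, and the weight above $m_+$ to $m_+$.

Each probability in (A.5) either does not increase, or increases to one from a value above $1-\theta$. Therefore

$$\Phi(w')\le(1-\theta)^{-2}\Phi(w). \tag{A.6}$$

By the definition of $\Phi$, for $m_-\le k\le m_+$ we also have

$$L_n(k)\le\hat N_{m_+}+\hat B_{m_-}\le\theta^{-2}\Phi(w). \tag{A.7}$$

In particular, taking $\theta=1/4$ and using (A.3) shows that $\Phi(w)\ge1/n$.

*Step 3: the error in (A.4) is negligible.* Let $X$ be either $\hat N_m$ or $\hat B_m$, viewed as a random variable under $\mathrm P_w$. By monotonicity, $\int_0^\infty\mathrm P_w(X>u)^2du\le\Phi(w)$. Since $X\le C$, the Cauchy–Schwarz inequality gives

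$$\mathrm E_w\sqrt X\le n^{-1/2}+\int_{1/n}^C\frac{\mathrm P_w(X>u)}{2\sqrt u}\,du\le C\sqrt{\ell\,\Phi(w)}.$$

Since $\sqrt{L_n(m)}\le\hat N_m^{1/2}+\hat B_m^{1/2}$, (A.4) yields $L_n(w)=\{1+o(1)\}\Phi(w)$ uniformly on $\mathcal H_n$.

*Step 4.* Apply Theorem 3 at $w'$ and use (A.3), (A.6) and (A.7). For every $w$,

$$L_n(\hat w)\le\big[\{1+o(1)\}(1-\theta)^{-2}+o(1)\theta^{-2}\big]L_n(w).$$

Let $n\to\infty$ and then $\theta\to0$. ∎

## B Supplementary lemmas and their proofs

We drop the index $m$ when only one model is involved. By Assumption 2,

$$\|\Pi f\|^2+\frac\alpha\Lambda\|f-\Pi f\|^2\le[f]^2\le\|\Pi f\|^2+\Lambda\alpha\|f-\Pi f\|^2. \tag{B.1}$$

By Assumption 4, $\Lambda\alpha\le1$ for large $n$. Also $1/\Lambda\le\sigma^2(z)\le\Lambda$, where $\sigma^2(z)=\mathrm E(e^2|z)$. In both Case A and Case B, it follows that

$$\frac\alpha\Lambda\le\rho^2\le1,\qquad \frac1n\le\frac1{n\rho^2}\le\Lambda\omega,\qquad \omega\le\frac\Lambda J,\qquad \frac{tr(G^{-1})}{\Lambda n}\le V\le\frac{\Lambda^2K}J. \tag{B.2}$$

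Let $v_m$ denote the nonrandom minimizer in (2.3). Let $u$ be an orthonormal basis of $\mathcal U$. Then $\mathrm E(pu')=0$, and Assumption 3 gives $|u|^2\le\kappa K$ and $\mathrm E(uu'|x)\preceq\kappa I$. Statements about $u$ are void if $\mathcal U=\{0\}$.

We use two published inequalities.

*Matrix Freedman inequality* (Tropp, 2011, Corollary 1.3). Let $Y_k$ be $d_1\times d_2$ martingale differences with $\|Y_k\|\le\varrho$. Suppose that $\|\sum_k\mathrm E_{k-1}Y_kY_k'\|$ and $\|\sum_k\mathrm E_{k-1}Y_k'Y_k\|$ are at most $\varsigma^2$. Then

$$\mathrm P\Big(\max_k\Big\|\sum_{j\le k}Y_j\Big\|\ge t\Big)\le(d_1+d_2)\exp\Big\{-\frac{t^2}{2\varsigma^2+2\varrho t/3}\Big\}.$$

*Hanson–Wright inequality* (Rudelson and Vershynin, 2013, Theorem 1.1). Let the $e_i$ be independent and centered, with $\mathrm E\exp(e_i^2/\Lambda)\le2$. For a fixed matrix $A$,

$$\mathrm P(|e'Ae-\mathrm Ee'Ae|>t)\le2\exp\{-c\min(t^2/\|A\|_F^2,\ t/\|A\|)\}.$$

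We apply them at $t=C(\varsigma\sqrt\ell+\varrho\ell)$ and $t=C(\|A\|_F\sqrt\ell+\|A\|\ell)$, respectively. The constant is chosen so that each application fails with probability at most $n^{-2\Lambda-2}$. There are $O(M^2)$ applications.

**Lemma 1.** *Suppose Assumptions 1–5 hold. With probability at least $1-1/n$, the following hold for all models.*

*(i) The matrices $\mathrm E_npp'$, $\mathrm E_nqq'$, $\mathrm E_nuu'$ and $\mathrm E_n\sigma^2(z)qq'$ are within $C\delta$ of their means in spectral norm.*

*(ii) $\big|\|Pf\|_n^2-[f]^2\big|\le C\delta[f]^2$ for all $f$ in the span of $\mathcal I$ and $\Pi g$.*

*(iii) $\big|\|r\|_n-\|r\|\big|\le C\sqrt{\ell/n}$ and $\|Pr\|_n\le C\delta(\|r\|+\sqrt{\ell/n})$. For all $v\in\mathcal I$,*

$$|\langle v,(I-P)g\rangle_n|\le C\|v-\Pi v\|\big(\delta\sqrt\alpha\,\|r\|+\sqrt{\ell/n}\big).$$

*(iv) Let $A=A_m$ have entries $q(z_i)'G^{-1}q(z_j)/n^2$, and let $A^d$ be its diagonal part. Both $(e'Ae)^{1/2}$ and $(e'A^de)^{1/2}$ are within $C(\delta\sqrt V+\sqrt{\ell\omega})$ of $\sqrt V$.*

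*(v) $|\langle v_m-v_{m'},e\rangle_n|\le C\sqrt{\ell/n}\,\|v_m-v_{m'}\|_n$ for all $m$ and $m'$.*

**Proof of Lemma 1.** For (i), apply Freedman's inequality with $\varrho\le CJ$ and $\varsigma^2\le CnJ$. The deviation is at most $C\sqrt{J\ell/n}\le C\delta$.

For (ii), let $F_k=\sum_{j\le k}p_ju_j'$, $W=F_n/n$ and $\Sigma=\mathrm E(|p|^2uu')/n$. Note that $\alpha I/\Lambda\preceq\Sigma\preceq\Lambda\alpha I$. We first show that

$$\|W'W-\Sigma\|\le C\delta\alpha. \tag{$*$}$$

Freedman's inequality with $\varrho^2=\Lambda J\kappa K$ and $\varsigma^2=\Lambda nJ$ gives $\max_k\|F_k\|\le\mu:=C\sqrt{nJ\ell}$. On this event,

$$F_n'F_n=\sum_k|p_k|^2u_ku_k'+\sum_k(Y_k+Y_k'),\qquad Y_k=F_{k-1}'p_ku_k'\,1\{\|F_{k-1}\|\le\mu\}.$$

For the first sum we may take $\varrho=CJ\kappa K$ and $\varsigma^2=CnJ^2\kappa K$. It is therefore within $CJ\sqrt{n\kappa K\ell}\le C\delta nJ$ of its mean $n^2\Sigma$.

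The $Y_k$ are martingale differences with $\|Y_k\|\le\mu\sqrt{\Lambda J\kappa K}$. When the indicator equals one,

$$\mathrm E_{k-1}Y_kY_k'\preceq\kappa K\,F_{k-1}'F_{k-1}\preceq\kappa K\mu^2I,\qquad \mathrm E_{k-1}Y_k'Y_k\preceq\kappa\,tr(F_{k-1}'F_{k-1})I\preceq\kappa K\mu^2I .$$

The first bound uses $|u|^2\le\kappa K$, and the second uses $\mathrm E(uu'|x)\preceq\kappa I$. Since $J\ell\le n$, Freedman's inequality gives

$$\Big\|\sum_kY_k\Big\|\le C\mu\sqrt{n\kappa K\ell}=Cn\ell\sqrt{J\kappa K}\le C\delta nJ .$$

Dividing by $n^2$ proves $(*)$.

Now write $f=b'p+d'u$, so that $[f]^2=|b|^2+d'\Sigma d$. As $f$ varies, $b$ stays in a nonrandom subspace of dimension at most $K+1$. Let the columns of $O$ be an orthonormal basis of this subspace. Freedman's inequality with $\varrho^2=\Lambda J\kappa K$ and $\varsigma^2=n\kappa(K+1)$ gives $\|O'W\|\le C\sqrt{\kappa K\ell/n}\le C\delta\sqrt\alpha$. With $\hat Q=\mathrm E_npp'$,

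$$\|Pf\|_n^2=b'\hat Qb+2b'Wd+d'W'\hat Q^{-1}Wd .$$

By (i) and $(*)$, the first and last terms are $|b|^2$ and $d'\Sigma d$ up to relative error $C\delta$. The middle term is at most $C\delta\sqrt\alpha\,|b||d|\le C\delta[f]^2$ in absolute value. This proves (ii).

For (iii), put $\bar r=\|r\|+\sqrt{\ell/n}$. Since $r$ is bounded and $\mathrm E(pr)=0$, Freedman's inequality gives

$$|(\mathrm E_n-\mathrm E)r^2|\le C\sqrt{\ell/n}\,\bar r,\qquad|\mathrm E_npr|\le C\sqrt{J\ell/n}\,\bar r,\qquad|(\mathrm E_n-\mathrm E)ur|\le C\sqrt{\kappa K\ell/n}\,\bar r .$$

The first two bounds give the first two claims. For the third claim, let $\nu=v-\Pi v$. Then

$$\langle v,(I-P)g\rangle_n=\langle\nu,r\rangle_n-\langle P\nu,Pr\rangle_n,$$

and $\|P\nu\|_n\le C\sqrt\alpha\,\|\nu\|$ by $(*)$. The right side is therefore within $C\delta\sqrt\alpha\,\|\nu\|\bar r$ of $\langle\nu,r\rangle$. Apply Assumption 5.

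For (iv) and (v), condition on $z_1,\dots,z_n$. The $e_i$ are then independent, centered and sub-Gaussian, and (v) is the sub-Gaussian tail bound. On the event that $\mathrm E_nqq'$ and $\mathrm E_n\sigma^2qq'$ satisfy (i), (B.2) gives

$$\|A\|\le\frac2{n\rho^2}\le C\omega,\qquad \|A\|_F^2\le\|A\|\,tr(A)\le C\omega V .$$

The same bounds hold for $A^d$. Both quadratic forms have conditional mean $tr(G^{-1}\mathrm E_n\sigma^2qq')/n$, which is within $C\delta V$ of $V$. By the Hanson–Wright inequality, both are within $C(\delta V+\sqrt{\ell\omega V}+\ell\omega)$ of $V$. Taking square roots gives (iv). ∎

On the event of Lemma 1, the matrix $\hat G=\mathcal Z'P\mathcal Z/n$, computed in the basis $q$, lies between $(1-C\delta)G$ and $(1+C\delta)G$. In particular, it is invertible. The matrix $H=DP$ is then the orthogonal projection on the columns of $P\mathcal Z$. Define

$$\xi=e+(I-P)g,\qquad \hat B=\|(I-H)g\|_n^2,\qquad \hat N=\|D\xi\|_n^2,\qquad t=\langle Hg,D\xi\rangle_n .$$

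Since $y=Pg+\xi$, we have $\hat g=Hg+D\xi$, and $D\xi$ lies in the range of $H$. This gives the exact identities

$$L_n(m)=\hat B_m+\hat N_m,\qquad \|\hat g_m\|_n^2=\|g\|_n^2-\hat B_m+\hat N_m+2t_m. \tag{B.3}$$

**Lemma 2.** *Let $\Delta_m=\delta\sqrt{R_m}+\sqrt{\ell\omega_m}$ and $\bar R_m=R_m+\ell\omega_m$. On the event of Lemma 1, the following hold.*

*(i) $\omega/2\le\hat\omega\le2\omega$ and $|\hat B^{1/2}-B^{1/2}|\le C(\delta B^{1/2}+\sqrt{\ell/n})$. Each of $|\hat N^{1/2}-V^{1/2}|$, $|\hat V^{1/2}-V^{1/2}|$ and $|L_n^{1/2}-R^{1/2}|$ is at most $C\Delta$.*

*(ii) In Case A, $|t_m-t_{m'}|\le C(\Delta_m\bar R_m^{1/2}+\Delta_{m'}\bar R_{m'}^{1/2})$. In Case B, $|t_m-t_{m'}|\le C\Delta_m\bar R_{m'}^{1/2}$ for $m'<m$.*

**Proof of Lemma 2.** The bounds on $\hat\omega$ follow from Lemma 1(i)–(ii).

*Bias.* Let $\tilde v_m\in\mathcal I$ satisfy $Hg=P\tilde v_m$. For $v\in\mathcal I$,

$$\langle P(\tilde v_m-v_m),Pv\rangle_n=\langle P(\Pi g-v_m),Pv\rangle_n+\langle Pr,Pv\rangle_n .$$

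The function $\Pi g-v_m$ is orthogonal to $\mathcal I$ in the inner product associated with $[\cdot]$. By Lemma 1(ii) and polarization, the first term on the right is at most $C\delta\sqrt B\,[v]$ in absolute value. Taking $v=\tilde v_m-v_m$ and using Lemma 1(iii), we obtain

$$\|P(\tilde v_m-v_m)\|_n\le C\delta\big(\sqrt B+\sqrt{\ell/n}\big). \tag{B.4}$$

Next,

$$\|g-Pv_m\|_n^2=\|(I-P)r\|_n^2+\|P(\Pi g-v_m)+Pr\|_n^2 .$$

By Lemma 1, the two norms on the right are within $C(\delta\sqrt B+\sqrt{\ell/n})$ of $\|r\|$ and $[\Pi g-v_m]$, respectively. Together with (B.4), this proves the bound on $\hat B^{1/2}$.

*Variance.* Since $\mathcal Z'PD=\mathcal Z'$, we have $\langle Pv,D\xi\rangle_n=\langle v,\xi\rangle_n$ for $v\in\mathcal I$. Hence

$$\hat N^{1/2}=\sup_{v\in\mathcal I}\frac{\langle v,\xi\rangle_n}{\|Pv\|_n},\qquad (e'Ae)^{1/2}=\sup_{v\in\mathcal I}\frac{\langle v,e\rangle_n}{[v]} .$$

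We also have $\sqrt\alpha\,\|v-\Pi v\|\le C[v]$ and $\|v-\Pi v\|\le\|v\|\le[v]/\rho$. Thus Lemma 1(iii) gives

$$|\langle v,(I-P)g\rangle_n|\le C\Delta\,[v]\qquad\text{for all }v\in\mathcal I. \tag{B.5}$$

The bound on $\hat N^{1/2}$ follows from (B.5) and Lemma 1(ii) and (iv). The bound on $L_n^{1/2}$ then follows from (B.3).

*Estimated variance.* Let $h_i=(D'D)_{ii}=q_i'\hat G^{-1}q_i/n$. By (B.2), $h_i\le CK/J\le C\delta^2$. Since $\hat e=e+(g-\hat g)$, the triangle inequality gives

$$\Big|\hat V^{1/2}-\Big(\frac1n\sum_ih_ie_i^2\Big)^{1/2}\Big|\le C\delta L_n^{1/2}\le C\Delta .$$

Moreover, $n^{-1}\sum_ih_ie_i^2$ equals $e'A^de$ up to relative error $C\delta$. Lemma 1(iv) completes the proof of (i).

*Cross terms.* We have $t_m=\langle\tilde v_m,\xi_m\rangle_n$. By (B.4) and the formula for $\hat N^{1/2}$,

$$|t_m-\langle v_m,\xi_m\rangle_n|\le C\delta\big(\sqrt{B_m}+\sqrt{\ell/n}\big)\hat N_m^{1/2}. \tag{B.6}$$

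Consider Case A. The right side of (B.6) is at most $C\Delta_m\bar R_m^{1/2}$. Let $\nu_m=v_m-\Pi_mv_m$, so that $\|\nu_m\|\le C\sqrt{B_m/\alpha_m}$ by (B.1). Lemma 1(iii) gives

$$|\langle v_m,(I-P_m)g\rangle_n|\le C\sqrt{B_m}\big(\delta\sqrt{B_m}+\sqrt{\ell/J_m}\big)\le C\Delta_m\bar R_m^{1/2}.$$

By Lemma 1(i) and (iii),

$$\|v_m-g\|_n\le\|\nu_m\|_n+\|\Pi_m(v_m-g)\|_n+\|r_m\|_n\le C\big(\sqrt{B_m/\alpha_m}+\sqrt{\ell/n}\big).$$

Applying this to both models in Lemma 1(v) gives

$$|\langle v_m-v_{m'},e\rangle_n|\le C\big(\sqrt{\ell B_m/J_m}+\sqrt{\ell B_{m'}/J_{m'}}+\ell/n\big).$$

These bounds prove the claim in Case A.

Consider Case B with $m'<m$. The vector $\xi$ and the norm $[\cdot]$ are common to all models, and $B_m\le B_{m'}$ and $\hat N_{m'}\le\hat N_m$. The error (B.6) is therefore at most $C\Delta_m\bar R_{m'}^{1/2}$ for both models.

The difference $d=v_m-v_{m'}$ lies in $\mathcal I_m$. It satisfies $[d]^2=B_{m'}-B_m\le B_{m'}$ and $\|d\|_n\le2[d]/\rho_m$. Lemma 1(v) and (B.5) now give $|\langle d,\xi\rangle_n|\le C\Delta_m\sqrt{B_{m'}}$. This proves the claim in Case B. ∎
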